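# Worst-Case Importance Sampling Gain for ML Decoding of Binary Linear Codes over Memoryless Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling (IS) estimators of the word error rate $P_e$ can be built from a scalar mapping function of the channel output. We ask how much gain over Monte Carlo simulation can be guaranteed when nothing is known about the code. We consider maximum-likelihood decoding of binary linear codes of length $n$ and relative minimum distance $\delta$, over memoryless symmetric channels with finite log-likelihood ratios. We give an IS distribution, depending only on the channel and on $n$, whose gain on every such code is at least $P_e^{-\delta/25}$, up to a factor polynomial in $n$ and $\log(1/P_e)$. No code-independent distribution guarantees an exponent above $\delta/4+O(\delta^2)$ on all these channels. For Gaussian noise, the best exponent valid for all codes and all signal-to-noise ratios (SNRs) is exactly $\delta/(2-\delta)$. For generalized Gaussian noise, the exponent of the $L_p$-norm mapping function can be arbitrarily close to zero at low SNR.

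## I. Introduction

Estimating a word error rate (WER) $P_e$ by Monte Carlo (MC) simulation takes on the order of $1/P_e$ decodings. Importance sampling (IS) lowers this cost by making errors more frequent and reweighting them [2]. Some IS methods first locate the dominant error events of a particular code [3], and others target the average over a random ensemble [4]. A third group treats the decoder as a black box and works with one scalar summary of the noise, such as its Hamming weight [5] or Euclidean length [6].

Pan and Mow [1] developed a general framework of the third kind. For any mapping function from the observation space to the real line, they found the minimum-variance way to reweight its level sets. When the decision region is unknown, they suggested equal-density level sets. On the additive white generalized Gaussian noise (AWGGN) channel this gives the $L_p$-norm, whose gain they evaluated for a fixed code as the signal-to-noise ratio (SNR) grows.

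This raises a question that, to our knowledge, has not been studied. *How much gain can be guaranteed for every code at every SNR, and which mapping function guarantees it?* The union bound cannot answer this, since it may be far from $P_e$.

The question is tied to how quickly the WER falls when the channel improves. Tillich and Zémor bounded this rate in terms of the minimum distance for the binary symmetric channel (BSC) and the erasure channel [7], and for the additive white Gaussian noise (AWGN) channel [8]. Their result was extended to $q$-ary symmetric channels in [9]. It can also be combined with a transfer from the BSC to symmetric channels of larger capacity [10]. We need a different comparison, between an arbitrary binary memoryless symmetric (BMS) channel and a small perturbation of it.

All results below concern binary linear codes of relative distance $\delta$ under maximum-likelihood (ML) decoding, and channels with finite log-likelihood ratio (LLR). There are four contributions.

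1. We prove a decay bound of Tillich–Zémor type, with a polynomial prefactor, on every such BMS channel (Theorem 1).
2. We give a mapping function of summation form and a code-independent IS distribution with gain at least $P_e^{-\delta/25}$, up to a factor polynomial in the length and $\log(1/P_e)$ (Theorem 2).
3. For the AWGN channel we raise the exponent to $\delta/(2-\delta)$ (Theorem 3). This step is a short application of the argument in [8].
4. We prove upper bounds (Theorem 4). The linear order in $\delta$ is optimal on each channel, and the AWGN exponent is optimal in the low-SNR limit. The constant $1/25$ cannot be raised above $1/4$. The $L_p$-norm guarantees no positive exponent uniformly in the SNR.

Section II fixes notation and Section III defines the estimator. Section IV proves the decay bound, and Section V bounds the worst-case gain. Section VI concludes.

## II. Preliminaries

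Let $\mathcal C$ be a nonzero binary linear code of length $n$ and minimum distance $d$, and put $\delta=d/n$. The all-zero codeword is sent. Logarithms are natural.

### A. Channel Model

Let $P$ be the law of one channel output and $L$ its LLR. Throughout, $L$ is almost surely finite and is not almost surely zero. Define

$$q(\lambda)=\frac1{1+e^\lambda},\qquad \bar q=1-q,\qquad \zeta(\lambda)=2\sqrt{q\bar q}=\operatorname{sech}\frac\lambda2 .$$

By symmetry, given $|L|=\lambda$, the sign of $L$ is negative with probability $q(\lambda)$. Hence $Ee^{-L}=1$, and the Bhattacharyya parameter is $B=Ee^{-L/2}=E\zeta(|L|)\in(0,1)$. Put $b=\log(1/B)$.

The AWGGN channel is the case $Y=1+Z$, where $Z$ has density proportional to $e^{-|z|^p/\alpha^p}$. Here $L=(|Z+2|^p-|Z|^p)/\alpha^p$.

Call a nonzero $\mathbf c\in\mathcal C$ a *competitor* if $\langle\mathbf c,\mathbf L\rangle=\sum_i c_iL_i\le0$, and let $N$ be the number of competitors. The error event is $\mathcal E=\{N\ge1\}$. Write $P_e=\Pr(\mathcal E)$ and $J=\log(1/P_e)$. The Bhattacharyya lower bound for two codewords gives $P_e\ge B^{2d}/4$, so

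$$J\le 2.4\,db\qquad\text{whenever } J\ge9. \tag{1}$$

### B. Importance Sampling

Let $f$ be the density of $P^n$, and $f^*$ that of an IS distribution $P^*$. The second moment of one weighted sample and the IS gain are

$$m_2=E\big[\mathbf 1_{\mathcal E}\,f/f^*\big],\qquad \gamma=P_e/m_2,$$

where the expectation is under $P^n$. This is the small-$P_e$ form of the gain in [1]. A fixed relative error requires a number of decodings proportional to $1/(\gamma P_e)-1$. We count ties as errors; breaking them uniformly changes $P_e$ and $m_2$ by at most a factor of 2.

For a mapping function $w$, let $\theta=\Pr(\mathcal E\mid w(\mathbf Y))$ be the error ratio. By [1, Theorem 1], the largest gain for which $f^*/f$ is a function of $w$ is

$$\gamma_w=P_e\big/\big(E\sqrt\theta\big)^2 .$$

### C. Entropy Inequalities

For a positive random variable $G$, let $\operatorname{Ent}(G)=E[G\log G]-EG\log EG$. Suppose that $G$ is a function of independent variables, bounded away from $0$ and $\infty$. Let $G^{(i)}$ be obtained by resampling the $i$-th variable. Subadditivity of entropy and Jensen's inequality give [11, Chs. 4 and 6]

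$$\operatorname{Ent}(G)\le\sum_iE\Big[(G-G^{(i)})_+\log\frac{G}{G^{(i)}}\Big]. \tag{2}$$

We also use an elementary fact. If $0<y\le x\le e^ay+h$ with $a,h\ge0$, then

$$(x-y)\log\frac xy\le a(x-y)+h\Big(1+\log\frac xy\Big). \tag{3}$$

This is clear if $x\le y':=e^ay$. Otherwise it follows from $(x-y)\log(x/y')\le x\log(x/y')\le(x-y')(1+\log(x/y'))$.

## III. Proposed IS Estimator

We take the mapping function $w(\mathbf Y)=\sum_i\nu(L_i)$, where

$$\nu(l)=\frac l2-\log\frac{1+B\cosh(l/2)}{1+B}=\log\frac{2+2B}{B+2e^{-l/2}+Be^{-l}} .$$

The function $\nu$ is increasing and satisfies $\nu(l)\le l/2$. Let $P_t$ be the law with $dP_t/dP\propto e^{t\nu(L)}$, and let $E_t$ denote expectation under $P_t^n$. The proposed IS distribution is the mixture

$$P^*=\sum_{j\ge0}\frac{P_{-t_j}^{\,n}}{(j+1)(j+2)},\qquad t_j=\min\Big\{\frac j{\sqrt{nb}},\frac15\Big\}. \tag{4}$$

To sample from it, draw $j$ and then $n$ independent outputs. No information about the code is used, and $f^*/f$ is a function of $w$.

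The odd part of $\nu$ is $l/2$. So under $P_t$, given $|L|=\ell$, the sign is negative with probability $q((1+t)\ell)$. For $t\ge0$, the law $P_t$ therefore describes a BMS channel with LLR $(1+t)L$ and the same ML decoder. To state its other properties, define

$$\omega(\lambda)=\tfrac12\big(x\zeta^2+\zeta\tanh(x/2)\big),\qquad x=\lambda/2,\quad \zeta=\zeta(\lambda).$$

**Lemma 1.** *For $0\le t\le1$:*

*(a) $E_t\nu(L)\ge b$.*

*(b) $Ee^{t\nu(L)}\,Ee^{-t\nu(L)}\le e^{2.5bt^2}$.*

*(c) The function $\bar\nu_t(\ell)=E_t[\nu(L)\mid |L|=\ell]$ satisfies $\bar\nu_t'(\ell)\ge\omega((1+t)\ell)$.*

*Proof.* We have

$$\bar\nu_t(\ell)=\frac\ell2\tanh\frac{(1+t)\ell}2-\log\frac{1+B\cosh(\ell/2)}{1+B}.$$

(a) Since $E_t\nu$ increases with $t$, it suffices to take $t=0$. With $h_2$ the binary entropy, $\bar\nu_0=\log2-h_2(q)+\log\frac{1+B}{\zeta+B}$. The standard bound $h_2(q)\le\zeta\log2$ and Jensen's inequality give

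$$E\nu\ge(1-B)\log2+\log\frac{1+B}{2B}=b+\log(1+B)-B\log2\ge b .$$

(b) Directly, $Ee^{-\nu}=2B/(1+B)$ and $E[e^\nu\mid|L|]=(1+B)(2-\zeta^2)/(\zeta+B)$. The latter is convex in $\zeta\in[0,1]$. Bounding it by its chord and using $E\zeta=B$ gives

$$Ee^\nu Ee^{-\nu}-1\le2(1-B)+\frac{1-B}{1+B}\le2.5\,b .$$

For an independent copy $\tilde\nu$ of $\nu(L)$, we have $Ee^{t\nu}Ee^{-t\nu}=E\cosh t(\nu-\tilde\nu)$. Now apply $\cosh ty-1\le t^2(\cosh y-1)$.

(c) Put $x=(1+t)\ell/2$. The first term of $\bar\nu_t$ has derivative $\frac12(\tanh x+x\operatorname{sech}^2x)$. The logarithm has derivative at most $\frac12\tanh(\ell/4)\le\frac12\tanh(x/2)$. Finally, $\tanh x-\tanh(x/2)=\operatorname{sech}x\,\tanh(x/2)$. ∎

Let $P_e(t)=P_t^n(\mathcal E)$. This is nonincreasing in $t$, because $\nu$ is increasing and $\mathcal E$ is a decreasing event in $\mathbf L$. By Lemma 1(b), sampling from $P_{-t}^n$ gives

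$$m_2=P_e(t)\big(Ee^{t\nu}Ee^{-t\nu}\big)^n\le P_e(t)\,e^{2.5nbt^2}. \tag{5}$$

It remains to show that $P_e(t)$ falls quickly.

## IV. Decay Bound for the WER

We use two mechanisms. The minimum distance makes errors with few competitors disappear quickly. An entropy inequality gives fast decay when errors with many competitors are common. Both are expressed through fractional moments of the list size, a device familiar from Gallager's bound [12] and Arıkan's guessing inequality [13].

In this section and the Appendix, $O(\cdot)$ hides only absolute constants.

### A. Errors with Few Competitors

**Lemma 2.** *Let $\varphi$ be concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$ and right derivative $\varphi'$. For $0\le t\le1/5$,*

$$-\frac d{dt}E_t\varphi(N)\ge db\,E_t[N\varphi'(N)].$$

*Terms containing $\varphi'(N)$ are read as zero when $N=0$.*

*Proof.* The left side equals $\sum_iE_t[(E_t\nu-\nu(L_i))\varphi(N)]$. Let $N_i$ count the competitors with $c_i=1$, and fix all outputs except the $i$-th. Then $N-N_i$ is fixed and $N_i$ is nonincreasing in $L_i$.

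By concavity, $\varphi(N)-N_i\varphi'(N)$ is nondecreasing in $N_i$. It therefore has nonnegative covariance with $-\nu(L_i)$. So the left side is at least

$$\sum_iE_t\big[(E_t\nu-\nu(L_i))N_i\varphi'(N)\big]=E_t\Big[\varphi'(N)\sum_{\text{competitors }\mathbf c}\ \sum_{i:c_i=1}(E_t\nu-\nu(L_i))\Big].$$

For a competitor, $\sum_{i:c_i=1}\nu(L_i)\le\langle\mathbf c,\mathbf L\rangle/2\le0$. By Lemma 1(a), each innermost sum is at least $db$. ∎

### B. Errors with Many Competitors

A small change in one LLR can change $N$ greatly, so we smooth the count. Fix $\beta=1.005$ and $\varepsilon=1-1/\beta$. For parameters $0<\rho\le1$ and $M\ge8$, define

$$\psi_0(x)=\min\{x^\rho,M\},\qquad \psi(x)=\psi_0(x)\min\{(x-1)_+,1\},$$

$$k_\xi(\mathbf l)=\sum_{\mathbf c\in\mathcal C}\min\{1,\xi e^{-\langle\mathbf c,\mathbf l\rangle}\}^\beta,\qquad H(\mathbf l)=\int_0^1\psi(k_\xi(\mathbf l))\,d(\xi^{\beta-1}).$$

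Then $0\le H\le M$, and $H$ is nonincreasing in each coordinate.

Given magnitudes $\boldsymbol\lambda\in[0,\infty)^n$, let $E_{\boldsymbol\lambda}$ average over $l_i=(-1)^{e_i}\lambda_i$, where the $e_i$ are independent Bernoulli variables with means $q(\lambda_i)$. Put $U(\boldsymbol\lambda)=E_{\boldsymbol\lambda}H$, and write $H_i^\pm$ for $H$ with $l_i$ set to $\pm\lambda_i$.

Let $\pi(\boldsymbol\lambda)$ be the minimum average error probability of $\mathcal C$ on these parallel BSCs. By channel degradation, $\pi$ is nonincreasing in each $\lambda_i$. Also,

$$E_t\,\pi\big((1+t)|L_1|,\dots,(1+t)|L_n|\big)\le P_e(t). \tag{6}$$

**Lemma 3.** *With $q=q(\lambda_i)$, the following hold.*

*(a) $U\le M\pi$ and $E_{\boldsymbol\lambda}\min\{H,1\}\le3\pi$.*

*(b) $U$ is continuously differentiable, and $-\partial_iU=q\bar q\,E_{\boldsymbol\lambda}[H_i^--H_i^+]$.*

*(c) $H_i^-\le e^{2\beta\rho\lambda_i}H_i^++R_i$, where $R_i\ge0$ and $qE_{\boldsymbol\lambda}R_i=O(\pi)$.*

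*(d) $-\partial_iU\le2\beta\rho\,\omega(\lambda_i)U+O(\pi)$.*

*Proof.* See the Appendix. ∎

Define $A(t)=E_tH((1+t)\mathbf L)$.

**Lemma 4.** *Let $0\le t\le1/5$, $G=H((1+t)\mathbf L)+P_e(t)$ and $\Lambda=1+\log(1+M/P_e(t))$. Under $P_t^n$,*

$$\operatorname{Ent}(G)\le-2.4\,\beta\rho\,A'(t)+O\big(n\Lambda^2P_e(t)\big).$$

*Proof.* Put $\ell_i=|L_i|$ and $\lambda_i=(1+t)\ell_i$, and let $(\ell_i',\lambda_i')$ be an independent copy of $(\ell_i,\lambda_i)$. Let $u_i(\cdot)$ be $U+P_e(t)$ as a function of its $i$-th argument.

We differentiate $A(t)=E_tU(\boldsymbol\lambda)$ under the expectation. This is allowed because $U$ and $\lambda_i\partial_iU$ are bounded and $Ee^{\pm\nu}<\infty$. By Lemma 3(b), $-A'=D_1+D_2$, where

$$D_1=\sum_iE_t\big[\ell_i\,q\bar q\,(H_i^--H_i^+)\big],$$

$$D_2=\sum_iE_t\big[(\bar\nu_t(\ell_i')-\bar\nu_t(\ell_i))(u_i(\lambda_i)-u_i(\lambda_i'));\ \ell_i<\ell_i'\big].$$

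Both terms are nonnegative. The chain rule for entropy reads

$$\operatorname{Ent}(G)=E_t\operatorname{Ent}(G\mid\boldsymbol\lambda)+\operatorname{Ent}(U+P_e(t)).$$

*Signs.* Given $\boldsymbol\lambda$, inequality (2) bounds the conditional entropy by

$$\sum_iq\bar q\,E_{\boldsymbol\lambda}\big[(G_i^--G_i^+)\log(G_i^-/G_i^+)\big],\qquad G_i^\pm=H_i^\pm+P_e(t).$$

By Lemma 3(c), (3) and (6), the first term of the chain rule is at most $2\beta\rho(1+t)D_1+O(n\Lambda P_e(t))$.

*Magnitudes.* Fix all magnitudes but the $i$-th, and regard $\pi$ as a function of that one. Lemma 3(b) and (d) give

$$-\frac{du_i}{d\lambda}\le2\beta\rho\,\omega(\lambda)u_i(\lambda)+\min\{O(\pi(\lambda)),Me^{-\lambda}\}.$$

Integrate the last term over $[\lambda_i,\infty)$, splitting at $\lambda_i+\Lambda$. Since $\pi$ is nonincreasing, the integral is $O(\Lambda\pi(\lambda_i)+P_e(t))$. As $\int_0^\infty\omega<\infty$, Grönwall's inequality gives, for $\lambda_i<\lambda_i'$,

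$$u_i(\lambda_i)\le e^au_i(\lambda_i')+O\big(\Lambda\pi(\lambda_i)+P_e(t)\big),\qquad a=2\beta\rho\int_{\lambda_i}^{\lambda_i'}\omega .$$

By Lemma 1(c), $a\le2\beta\rho(1+t)(\bar\nu_t(\ell_i')-\bar\nu_t(\ell_i))$. Now (2), (3) and (6) bound the second term of the chain rule by $2\beta\rho(1+t)D_2+O(n\Lambda^2P_e(t))$.

Add the two bounds and use $2(1+t)\le2.4$. ∎

### C. Combining the Two Bounds

**Theorem 1.** *There is an absolute constant $K$ such that, for every BMS channel with finite LLR, every binary linear code and every $0\le t\le1/5$,*

$$P_e(t)\le(2+n+J)^K\,P_e\,\exp\Big(-\min\big\{J,\ t\sqrt{0.4\,dbJ}\big\}\Big).$$

*Proof.* Let $m=K_1nJ$ and $M=(K_2m)^{1/\varepsilon}$, where $K_1,K_2\ge1$ are absolute constants chosen below.

If $J<9$ or $M+1>e^{\varepsilon J}$, then $e^J$ is at most a fixed power of $2+n+J$, and the claim follows from $P_e(t)\le P_e$. The claim also holds if $P_e(t)\le P_e^2$. We may therefore assume that

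$$J\ge9,\qquad M+1\le e^{\varepsilon J},\qquad P_e^2\le P_e(s)\le P_e\quad(0\le s\le t).$$

Set $\rho=\sqrt{J/(2.4\,db)}$, which is at most 1 by (1). Define

$$r=\frac{\rho\,db}{\beta^2}=\frac J{2.4\beta^2\rho},\qquad F(s)=E_s\big[\psi_0(N)^{1/\beta}\big]\ge P_e(s).$$

*Decay of $A$.* Take $G$ and $\Lambda$ from Lemma 4 at time $s$. By Lemma 3(a) and (6),

$$E_sG\le(M+1)P_e\le e^{-J/\beta},\qquad E_s\min\{G,1\}\le4P_e(s).$$

Since $G\ge e^{-2J}$, we have $G\log G\ge-2J\min\{G,1\}$. Hence $\operatorname{Ent}(G)\ge JA/\beta-8JP_e(s)$. Also $\Lambda=O(J)$, with a constant independent of $K_1$ and $K_2$. For $K_1$ large enough, Lemma 4 therefore gives

$$-A'\ge r(A-mF). \tag{7}$$

*Decay of $F$.* Lemma 2 with $\varphi=\psi_0^{1/\beta}$ gives

$$-F'\ge\frac{\rho\,db}\beta E_s[\varphi(N);\,N^\rho<M]\ge r\big(F-M^{1/\beta}P_s^n(N^\rho\ge M)\big).$$

If $N^\rho\ge M$ and $\xi\ge1/2$, then $k_\xi\ge N/4\ge2$, so $\psi(k_\xi)\ge M/4$. Thus $P_s^n(N^\rho\ge M)=O(A/M)$. Since $M^{1/\beta-1}=1/(K_2m)$, a large enough $K_2$ yields

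$$-F'\ge r(F-\varepsilon^2A/m). \tag{8}$$

By (7) and (8), the function $X=F+\varepsilon A/m$ satisfies $-X'\ge(1-\varepsilon)rX$. Moreover, $X(0)\le2MP_e$ and $X(t)\ge P_e(t)$. Finally,

$$(1-\varepsilon)r=\beta^{-3}\sqrt{dbJ/2.4}\ge\sqrt{0.4\,dbJ},$$

because $2.4\beta^6<2.5$. ∎

## V. Worst-Case IS Gain

### A. General BMS Channels

The exponent of the decay in Theorem 1 is linear in $t$, whereas that of the cost in (5) is quadratic. Balancing them gives the main result.

**Theorem 2.** *There is an absolute constant $K'$ such that, for every BMS channel with finite LLR and every binary linear code under ML decoding, the distribution (4) has gain*

$$\gamma\ge\big(2+n+\log(1/P_e)\big)^{-K'}\,P_e^{-\delta/25}.$$

*The same bound holds for $\gamma_w$ with $w=\sum_i\nu(L_i)$.*

*Proof.* The second moment of a mixture is at most that of any component divided by its weight. If $J<9$, the component $j=0$ gives $\gamma\ge1/2$, which suffices.

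Otherwise let $t^*=\sqrt{0.4\,dbJ}/(5nb)$. By (1), $t^*\le1/5$. Also $t^*\sqrt{0.4\,dbJ}=0.08\,\delta J\le J$. For $j=\lfloor t^*\sqrt{nb}\rfloor\le\sqrt J$,

$$t_j\sqrt{0.4\,dbJ}-2.5nbt_j^2=\frac{\delta J}{25}-2.5nb(t^*-t_j)^2\ge\frac{\delta J}{25}-2.5 .$$

This component has weight at least $(2+\sqrt J)^{-2}$. The bound on $\gamma$ now follows from (5) and Theorem 1, and $\gamma_w\ge\gamma$. ∎

In particular, take codes of relative distance at least a fixed $\delta>0$ whose WER falls faster than every power of $n$. Then $P_e^{-(1-\delta/25)+o(1)}$ decodings suffice for a fixed relative error. The constant $K'$ from our proof is large, so Theorem 2 is a statement about exponents and not a numerical prediction for short codes.

### B. AWGN Channel

Normalize the channel as $Y_i=\mu+Z_i$ with standard normal $Z_i$, and let $Q$ be the Gaussian tail function. The Gaussian isoperimetric inequality [11, Ch. 10] states that the $h$-neighborhood of a set of probability $Q(x)$ has probability at least $Q(x-h)$. We apply it to the error region as in [8].

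**Theorem 3.** *On the AWGN channel, let a binary linear code have ML error rate $P_e=Q(a)$ with $a\ge0$. For $w(\mathbf Y)=\sum_iY_i$,*

$$\gamma_w\ge\exp\Big(\frac\delta{2-\delta}\cdot\frac{a^2}2\Big).$$

*A code-independent distribution attains this bound within a factor $e(a+2)^2$. For fixed $\delta$, both gains are at least $P_e^{-\delta/(2-\delta)+o(1)}$ as $P_e\to0$.*

*Proof.* Let $\mathcal E_\mu$ be the set of $\mathbf z$ with $\langle\mathbf c,\mathbf z\rangle\le-\mu|\mathbf c|$ for some nonzero codeword $\mathbf c$, where $|\mathbf c|$ is the Hamming weight. Sampling outputs with mean $\mu-t$, for $t\ge0$, gives $m_2=e^{nt^2}\Pr(\mathcal E_{\mu+t})$.

By the Cauchy–Schwarz inequality, the $t\sqrt d$-neighborhood of $\mathcal E_{\mu+t}$ lies in $\mathcal E_\mu$. Therefore

$$m_2\le e^{nt^2}Q(a+t\sqrt d)\le P_e\exp\big(-at\sqrt d+(n-d/2)t^2\big).$$

The choice $t=a\sqrt d/(2n-d)$ proves the first claim.

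For the second, mix the shifts $j/\sqrt n$ with the weights in (4). Rounding $t$ down to this grid costs at most a factor $e$, and the resulting index satisfies $j\le a$. The last claim follows from $a^2/2\sim J$. ∎

For the $(31,11)$ BCH code, which has $d=11$, the first bound guarantees a gain of about 30 at $P_e=10^{-8}$.

### C. Upper Bounds

Fix $0<\delta<1$ and let $d=\lceil\delta n\rceil$. For each set $S$ of $d$ coordinates, consider the code $\mathcal C_S=\{\mathbf 0,\mathbf 1_S\}$. For a fixed channel and any sequence of IS distributions $P_n^*$, define

$$\Gamma=\limsup_{n\to\infty}\ \min_S\ \frac{\log\gamma(\mathcal C_S,P_n^*)}{\log(1/P_e)} .$$

An upper bound on $\Gamma$ limits every code-independent distribution. It also limits $\gamma_w$ for every permutation-invariant $w$, since the optimal reweighting of such a $w$ has the same gain for all $S$.

**Theorem 4.** *Let $\eta>0$.*

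*(a) On every BMS channel with finite LLR, every sequence $P_n^*$ has $\Gamma\le\delta(B^{-2}-1)/b$.*

*(b) On the AWGN channel at sufficiently low SNR, every sequence has $\Gamma\le\delta/(2-\delta)+\eta$.*

*(c) There is an AWGGN channel on which every sequence has*

$$\Gamma\le\frac{1-\sqrt{1-\delta}}{1+\sqrt{1-\delta}}+\eta .$$

*(d) For every $p>0$, the AWGGN channel has an SNR at which $\Gamma\le\eta$ whenever $f^*/f$ is a function of $\|\mathbf Z\|_p$.*

*Proof.* We use a standard change of measure (compare [14]). Let $dV_1=B^{-1}e^{-L/2}dP$. Under $V_1$, the LLR is symmetric about zero and has finite variance. The central limit theorem then gives $P_e=e^{-db+o(n)}$.

Choose any law $V_0$ with finite relative entropy $D(V_0\|P)$. Let $V_S$ be the product law with $V_1$ on $S$ and $V_0$ elsewhere. Then $V_S(\mathcal E)\ge1/2$, and in $V_S$-probability,

$$\log\frac{dV_S}{dP^n}=db+(n-d)D(V_0\|P)+o(n).$$

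Suppose that $\log(f^*/f)\le n\Delta+o(n)$ with $V_S$-probability tending to 1. The inequality $m_2\ge E_{V_S}[\mathbf 1_{\mathcal E}(dP^n/dV_S)f/f^*]$ then gives

$$\Gamma\le\frac{(1-\delta)D(V_0\|P)+\Delta}{\delta b}. \tag{9}$$

We claim that $\Delta=D(\bar V\|P)$ is valid for some $S$, where $\bar V=\delta V_1+(1-\delta)V_0$. By Markov's inequality, $f^*$ exceeds $n$ times the density of $\bar V^n$ with $\bar V^n$-probability at most $1/n$. The average of $V_S$ over $S$ is at most $O(\sqrt n)\bar V^n$. So for some $S$, this event has $V_S$-probability $O(n^{-1/2})$. Under that $V_S$, the law of large numbers gives $\log(d\bar V^n/dP^n)=nD(\bar V\|P)+o(n)$, which proves the claim.

(a) Take $V_0=P$. Then $D(\bar V\|P)\le\chi^2(\bar V\|P)=\delta^2(B^{-2}-1)$.

(b) Here $b=\mu^2/2$ and $V_1=\mathcal N(0,1)$. Take $V_0=\mathcal N((1+a)\mu,1)$ with $a=\delta/(2-\delta)$, so that $D(V_0\|P)=a^2b$. As $\mu\to0$, we have $d\bar V/dP=1-a\mu Z+O(\mu^2)$, with the remainder bounded in every moment. Hence $D(\bar V\|P)=a^2b+o(b)$. The right side of (9) tends to $(2-\delta)a^2/\delta=a$.

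(c) Put $a=(1-\delta)^{-1/2}$, fix $\alpha>a$, and let $p\to\infty$. The noise becomes uniform on $[-\alpha,\alpha]$. The LLR tends to $+\infty$ on a set of limiting probability $u=1/\alpha$, and to $0$ elsewhere.

Obtain $V_0$ by multiplying $P$ by $a$ on $\{L>1\}$, and by a normalizing constant elsewhere. Since $Ee^{-L}=1$, uniform integrability gives $B\to1-u$. The densities of $V_0$ and $\bar V$ with respect to $P$ have bounded second moments. Therefore $D(V_0\|P)$ and $D(\bar V\|P)$ tend to the binary divergences $D(au\|u)$ and $D(u/a\,\|u)$.

Now let $u\to0$ and use $D(xu\|u)\sim u(x\log x-x+1)$. The right side of (9) tends to $(1-1/a)^2/\delta$, which is the stated value.

(d) Let $T=|Z|^p/\alpha^p$ and $x=pE_{V_1}T-1$. Differentiating $B$ in $\alpha$, and using the invariance of $V_1$ under $z\mapsto-2-z$, gives $x=-\alpha b'(\alpha)$. Thus $-x/(2\sqrt b)$ is the derivative of $\sqrt b$ with respect to $\log\alpha$. Since $b\to0$ as $\alpha\to\infty$, the mean value theorem provides a sequence $\alpha\to\infty$ along which $x^2/b\to0$.

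Fix a large $\alpha$ in this sequence and put $y=\delta x/(1-\delta)$. Let $V_0$ have generalized Gaussian noise with $\alpha^p$ replaced by $(1-y)\alpha^p$. Then

$$D(V_0\|P)=\big(-y-\log(1-y)\big)/p=O(x^2).$$

Under $V_S$, the sum $\sum_iT_i$ has mean $n/p+O(1)$ and variance $O(n)$. Its density is $O(n^{-1/2})$, because it contains an independent Gamma summand of shape $(n-d)/p$. Under $P^n$, the sum is Gamma of shape $n/p$. That density is bounded below by a constant times $n^{-1/2}$ on each window $n/p\pm O(\sqrt n)$.

Consequently, an event determined by $\|\mathbf Z\|_p$ with vanishing $P^n$-probability also has vanishing $V_S$-probability. Applying this to $\{f^*/f>n\}$ shows that $\Delta=0$ is valid. So (9) gives $\Gamma\le O(x^2/b)$, which is below $\eta$ far enough along the sequence. ∎

For $\delta<1/5$, the same bounds hold with codes of positive asymptotic rate. On the coordinates outside $S$, place a Gilbert–Varshamov linear code of positive rate, with distance at least $2d$ and at most $e^{db/2}$ codewords. Taking the direct sum with $\mathcal C_S$ adds at most $e^{-3db/2}$ to $P_e$ and cannot decrease $m_2$.

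Part (d) concerns long codes at low SNR. It is consistent with the large gains reported in [1] for fixed codes at high SNR.

## VI. Conclusion

For ML decoding of binary linear codes with superpolynomially small WER, the relative distance determines, within an absolute factor, the gain exponent that can be guaranteed without knowing the code. Over all BMS channels with finite LLR, this exponent lies between $\delta/25$ and

$$\frac{1-\sqrt{1-\delta}}{1+\sqrt{1-\delta}}=\frac\delta4+O(\delta^2).$$

Over all AWGN channels it equals $\delta/(2-\delta)$. The lower bounds are attained by sums of increasing functions of the LLRs, while the $L_p$-norm has no such guarantee uniformly in the SNR. The exact exponent over all BMS channels remains open.

## Appendix: Proof of Lemma 3

Let $v(\mathbf e)$ be the probability of the flip pattern $\mathbf e\in\mathbb F_2^n$. Then $e^{-\langle\mathbf c,\mathbf l\rangle}=v(\mathbf e+\mathbf c)/v(\mathbf e)$. In each coset $\mathcal D$ of $\mathcal C$, choose a most likely pattern as the leader. The non-leaders have total probability $\pi$. Define

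$$\kappa=\kappa_{\mathcal D}(\tau)=\sum_{\mathbf e\in\mathcal D}\min\{1,v(\mathbf e)/\tau\}^\beta,\qquad \mathcal I[g]=\varepsilon\sum_{\mathcal D}\int_0^\infty g_{\mathcal D}(\tau)\,d\tau .$$

The leader contributes at most 1 to $\kappa$, and $\varepsilon\int_0^\infty\min\{1,v/\tau\}^\beta d\tau=v$. Hence

$$\mathcal I[(\kappa-1)_+]\le\pi. \tag{10}$$

Let $\Psi$ and $\Psi_0$ be the antiderivatives of $\psi$ and $\psi_0$ that vanish at 0. Note that $\psi(x)\le2(x-1)_+$ and $\Psi(x)\le M(x-1)_+$.

*Part (b).* Regard $\mathcal I[\Psi(\kappa)]$ as a function of the positive vector $v$. It is homogeneous of degree one. Differentiating under the integral and substituting $\xi=v(\mathbf e)/\tau$ gives

$$v(\mathbf e)\frac{\partial\,\mathcal I[\Psi(\kappa)]}{\partial v(\mathbf e)}=(\beta-1)\int_{v(\mathbf e)}^\infty\psi(\kappa)\Big(\frac{v(\mathbf e)}\tau\Big)^\beta d\tau=v(\mathbf e)H(\mathbf l). \tag{11}$$

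These partial derivatives are continuous. Euler's identity therefore gives

$$U=\mathcal I[\Psi(\kappa)]. \tag{12}$$

By the chain rule, $\partial_iU=\sum_{\mathbf e}H(\mathbf l)\,\partial v(\mathbf e)/\partial\lambda_i$. Since $q'=-q\bar q$, this is (b).

*Part (a).* The first bound follows from (10) and (12). For the second, the non-leaders contribute at most $\pi$. At a leader $\mathbf e$,

$$H\le2(k_1-1)\le2\sum_{\mathbf e'\in\mathcal D\setminus\{\mathbf e\}}v(\mathbf e')/v(\mathbf e),$$

so the leaders contribute at most $2\pi$.

*Part (c).* Let $k_\xi^\circ$, $H^\circ$ and $U^\circ$ be the corresponding quantities for the subcode $\{\mathbf c\in\mathcal C:c_i=0\}$. Split $\kappa=\kappa_0+\kappa_1$ according to the value of $e_i$.

Changing $l_i$ from $\lambda_i$ to $-\lambda_i$ multiplies $k_\xi$ by at most $e^{2\beta\lambda_i}$. If $k_\xi^\circ\ge2$, then $\psi=\psi_0$ at both values, so $\psi(k_\xi)$ grows by at most the factor $e^{2\beta\rho\lambda_i}$. We may thus take $R_i$ to be the value at $l_i=-\lambda_i$ of

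$$R=\int_0^1\psi(k_\xi)\mathbf 1\{k_\xi^\circ<2\}\,d(\xi^{\beta-1}).$$

Under the substitution in (11), $k_\xi^\circ$ becomes $\kappa_{e_i}$. Therefore

$$qE_{\boldsymbol\lambda}R_i\le E_{\boldsymbol\lambda}R\le\beta\,\mathcal I\Big[\psi(\kappa)\sum_{j=0}^1\kappa_j\mathbf 1\{\kappa_j<2\}\Big]\le8\beta\pi .$$

*Part (d).* Write $x=\lambda_i/2$, $\zeta=\zeta(\lambda_i)$ and $h^\pm=E_{\boldsymbol\lambda}H_i^\pm$. We prove one bound for small $x$ and another for large $x$.

Let $\tilde h=\min\{h^-,e^{4\beta\rho x}h^+\}$. By (c), $q(h^--\tilde h)=O(\pi)$. If $h^+>0$, put $\tilde q=q\tilde h/(\bar qh^++q\tilde h)$, so that

$$q\bar q(\tilde h-h^+)=(\bar qh^++q\tilde h)(\tilde q-q)\le U(\tilde q-q).$$

The log-odds of $\tilde q$ and $q$ differ by at most $4\beta\rho x$, so $\tilde q-q\le\beta\rho x$. If $h^+=0$, then $\tilde h=0$. In both cases,

$$-\partial_iU\le\beta\rho\,xU+O(\pi). \tag{13}$$

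For the second bound, we claim that for $y_0,y_1\ge0$ and positive $a_0,a_1$ with $a_0+a_1=1$,

$$\Psi(y_0+y_1)-\Psi(y_0)-\Psi(y_1)\le\beta\sum_{j=0}^1(a_j^{-\rho}-1)\Psi(y_j)+O\big((y_0+y_1-1)_+\big). \tag{14}$$

Since $0\le\Psi_0-\Psi\le4$ and $\Psi(y)\ge y-2$, there is an absolute constant $y_*\ge2$ with $\Psi_0\le\beta\Psi$ on $[y_*,\infty)$. If $\min_jy_j<y_*$, the left side of (14) is at most $y_*\psi(y_0+y_1)$, which suffices. Otherwise, convexity of $\Psi_0$ and $\psi_0(y/a_j)\le a_j^{-\rho}\psi_0(y)$ give

$$\Psi_0(y_0+y_1)\le\sum_ja_j\Psi_0(y_j/a_j)\le\sum_ja_j^{-\rho}\Psi_0(y_j).$$

The left side of (14) is then at most $\sum_j(a_j^{-\rho}-1)\Psi_0(y_j)+8$, and the claim follows.

The cosets of the subcode are the nonempty sets $\{\mathbf e\in\mathcal D:e_i=j\}$. Flipping $e_i$ maps those with $j=0$ bijectively onto those with $j=1$, and multiplies $v$ by $q/\bar q$. By homogeneity and (12) for the subcode,

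$$\mathcal I[\Psi(\kappa_0)]=\bar q\,U^\circ,\qquad \mathcal I[\Psi(\kappa_1)]=q\,U^\circ .$$

Choose $(a_0,a_1)$ proportional to $(\sqrt{\bar q},\sqrt q)$. By Jensen's inequality,

$$\bar qa_0^{-\rho}+qa_1^{-\rho}\le(\bar q/a_0+q/a_1)^\rho=(1+\zeta)^\rho\le1+\rho\zeta .$$

Applying $\mathcal I$ to (14) and using (10) gives $U-U^\circ\le\beta\rho\zeta U^\circ+O(\pi)$. Since $H^\circ\le H_i^+\le H_i^-$, we have $U^\circ\le h^+\le U$. Hence

$$-\partial_iU=\bar q\,(U-h^+)\le\beta\rho\,\bar q\zeta\,U+O(\pi). \tag{15}$$

By (13) and (15), it remains to check that

$$\min\{x,\bar q\zeta\}\le x\zeta^2+\zeta\tanh(x/2)=2\omega(\lambda_i).$$

For $x\le0.6$, we have $\zeta\ge0.84$ and $\tanh(x/2)\ge0.48x$, so the right side is at least $x$.

For $x\ge0.6$, use $\bar q=\zeta e^x/2$ and $\cosh x\tanh(x/2)=\sinh x-\tanh(x/2)$. The inequality $\bar q\zeta\le2\omega(\lambda_i)$ becomes $e^{-x}/2+\tanh(x/2)\le x$. This holds because $e^{-x}\le x$ and $\tanh(x/2)\le x/2$. ∎
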